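\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\newtheorem{dff}{Definition}

\newcommand{\lea}{<^+}
\newcommand{\gea}{>^+}
\newcommand{\eqa}{=^+}
\newcommand{\lem}{\stackrel{\ast}{<}}
\newcommand{\gem}{\stackrel{\ast}{>}}
\newcommand{\eqm}{\stackrel{\ast}{=}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Il}{\underline{\mathbf{I}}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\title{On Recovering the Algorithmic Information\\ Between Quantum States by Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
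\maketitle

\begin{abstract}
The algorithmic information between two $n$ qubit states, defined by Epstein using product tests, is shown to equal, within $O(\log n)$, the classical information between their outcome distributions under one fixed measurement. This measurement does not always halt. In contrast, there is a state with at least $n-O(1)$ bits of self-information from which every elementary POVM of complexity at most $2^{n/2}$ obtains $O(1)$ bits, relative to that POVM. If entangled lower computable tests are admitted, then $k$ bits of information can grow to $(2n+k)/3$ bits and no further, up to $O(\log n)$.
\end{abstract}

\section{Introduction}

Epstein \cite{Eps21} proved that a given measurement turns almost every pure state into noise. His argument compares two quantities. The first is the information between probabilities over strings,
\[
\ii(p:q)=\log\sum_{x,y}2^{\ii(x:y)}p(x)q(y),
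\]
where $\ii(x:y)$ is algorithmic mutual information. The second is the information $\I(\rho:\sigma)$ between quantum states. It adds up product tests of the hypothesis that $\rho$ and $\sigma$ were drawn independently from the universal semi-density matrix. He showed that, relativized to a POVM $E$, the self-information of the outcome distribution $E\ket\psi$ is at most $\I(\ket\psi:\ket\psi)+O(1)$.

This paper asks for the converse: can the information $\I$ be recovered by measuring the states? The obstacle is that $\I$ applies all of its tests at once. These tests do not commute, their norms can be exponentially large, and there is no effective list of them. A measurement gets one copy of each state, and its elements must sum to at most the identity.

The answer is yes, if the measurement is treated like any other algorithm and may run forever. All states below are on $n$ qubits, and all complexities are conditional on $n$.\medskip

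\noindent\textbf{Definition.} \textit{A partial measurement is an enumerable list of positive semi-definite matrices, labeled by outcomes, with sum at most the identity. We write $M$ for the universal mixture of partial measurements, and $M\rho$ for its outcome distribution on $\rho$.}\medskip

\noindent\textbf{Theorem.} \textit{For all states $\rho$ and $\sigma$, \ $\ii(M\rho:M\sigma)\lea\I(\rho:\sigma)\lea\ii(M\rho:M\sigma)+6\log n$.}\medskip

The two states are measured separately, and $M$ depends on neither. An error term of order $\log n$ is necessary, though we do not claim that the coefficient $6$ is optimal. Since $\ii(p:q)$ is an exponential average, the theorem concerns distributions and not typical single outcomes. It yields $\I(\rho:\sigma)\le n+O(\log n)$, an analog of the Holevo bound \cite{Hol73}. It also shows that $\I$ agrees within $O(\log n)$ with the earlier definition of \cite{Eps19}.

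For the ordinary POVMs used in \cite{Eps21}, the converse fails by essentially the largest possible margin.\medskip

\noindent\textbf{Theorem.} \textit{There is a pure state with $\I(\ket\psi:\ket\psi)\gea n$ such that for every elementary POVM $E$ with $\K(E)\le2^{n/2}$, relativized to $E$, \ $\ii(E\ket\psi:E\ket\psi)\lea0$.}\medskip

The converse also depends on the tests being products, and we determine by how much. Let $\J$ be the information defined by all lower computable tests, entangled or not.\medskip

\noindent\textbf{Theorem.} \textit{Up to $O(\log n)$, all pairs of states satisfy $\I\le\J\le(2n+\I)/3$. For every integer $0\le k\le n$, some pure state and its complex conjugate have $\I=k$ and $\J=(2n+k)/3$, to the same precision.}\medskip

So two states can look independent under separate measurements while a joint test finds $2n/3$ bits in common, and $2n/3$ is the most that can be hidden in this way.

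\section{Related Work}

The universal semi-density matrix is due to G\'acs \cite{Gac01}. In \cite{Eps19}, information between states was defined with lower computable product tests, and $\J$ was mentioned as an alternative. The same paper bounds the information between elementary states by $\K(\rho)+\K(\sigma)$. Upper computable tests and $\ii(p:q)$ appear in \cite{Eps21}, and the latter is developed in \cite{Eps23}. Later results are surveyed in \cite{Eps24}. The measurement inequalities in these works bound classical information by quantum information. We know of no earlier converse, and of no sharp comparison between $\I$ and $\J$.

In \cite{Lev74}, the information between infinite sequences $\alpha$ and $\beta$ is $\ii(\m(\cdot/\alpha):\m(\cdot/\beta))$. Our first theorem says that $\I$ obeys the same formula, with $M\rho$ as the algorithmic probability given $\rho$. Universal semi-POVMs were introduced by Tadaki \cite{Tad02}. There the dimension is fixed and $\m(x)I$ is universal, whereas our constants do not depend on the dimension. Upper semicomputable tests for strings were studied in \cite{BT11,Bau13}, and Proposition \ref{prp:log} is a fixed-length form of a phenomenon found there.

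Our proofs borrow several techniques. The exponential potential is that of matrix multiplicative weights \cite{AK16}. Its use in online problems is hindered by the fact that the matrix exponential is not monotone, as pointed out in \cite{NTU26}. We handle this with the dyadic decomposition from the Rademacher--Menshov theorem. Replacing a candidate object whenever it goes bad is a standard method in algorithmic statistics \cite{VV04}. Concentration of measure was used against many measurements at once in \cite{GFE09}. Gaps between joint and local measurements are the subject of data hiding \cite{DLT02}, and the benefit of pairing a state with an anti-unitary image of itself was observed in \cite{GP99}.

\section{Conventions}

Let $n\ge2$ and $d=2^n$. The universal prefix-free machine $U$ always has $n$ on an auxiliary tape. It defines the complexity $\K$, the probability $\m(x)=\sum\{2^{-\|p\|}:U(p)=x\}$, and the information $\ii(x:y)=\K(x)+\K(y)-\K(x,y)$. The formula for $\ii(p:q)$ is also used for semi-measures. The signs $\lea,\gea,\eqa$ hide an additive constant, and $\lem,\gem,\eqm$ hide a multiplicative one. These constants depend only on $U$, as does the positive integer $c$, which may change from one use to the next.

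We use the standard relations $\m(x)\eqm2^{-\K(x)}\eqm\m(x,\K(x))\eqm\sum_y\m(x,y)$. If a fixed algorithm lower computes a semi-measure $p$ from $z$, then $\m(z)p(x)\lem\m(z,x)$. We also use Levin's conservation inequalities (\cite{Lev84}, see also \cite[Lemmas 1 and 2]{Eps23}). They state that for such $p$, and for a fixed partial computable $f$,
\begin{equation}\label{eq:cons}
\ii(f(x):y)\lea\ii(x:y),\qquad\sum_x2^{\ii(x:y)}p(x)\lem2^{\ii(z:y)}.
\end{equation}

A state is a $d\times d$ density matrix, and a unit vector $\ket\psi$ stands for the state $\ket\psi\bra\psi$. Its entrywise conjugate is $\ket{\bar\psi}$. ``Positive'' means positive semi-definite, and matrices are compared in the corresponding order $\preceq$. The Frobenius norm is $\|\cdot\|_2$. A vector or matrix is elementary if its entries have rational real and imaginary parts. An elementary POVM $E$ is a finite family of elementary positive matrices $E_x$ with sum $I$, and $E\rho(x)=\Tr E_x\rho$.

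A program lower computes a matrix if it outputs an increasing sequence of elementary positive matrices with that limit. It upper computes a product matrix if it outputs a decreasing sequence of elementary product matrices with that limit. A finite sequence is regarded as eventually constant.

The universal semi-density matrix $\bmu$ has trace at most $1$ and is the limit of a computable increasing sequence of elementary positive matrices $\bmu_t$. If $q$ lower computes $\rho$ and $\Tr\rho\le1$, then $\m(q)\rho\lem\bmu$ \cite[Theorem 2]{Gac01}. In particular $I/d\lem\bmu$ and $\bmu^\top\lem\bmu$.

For Hermitian matrices we have the Golden--Thompson inequality $\Tr e^{X+Y}\le\Tr e^Xe^Y$, and $X\preceq Y$ implies $\Tr e^X\le\Tr e^Y$ \cite{Bha97}.

\section{Information}

For a matrix $T$ on $2n$ qubits, write $T(\rho,\sigma)=\Tr T(\rho\otimes\sigma)$. A \emph{test} is a positive $T$ with $T(\bmu,\bmu)\le1$. Every test has $\Tr T\lem d^2$. A nonzero positive $T$ is a product exactly when its partial traces satisfy
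\begin{equation}\label{eq:prod}
\Tr_2T\otimes\Tr_1T=(\Tr T)\,T.
\end{equation}
So an elementary positive product can be recognized and split into elementary positive factors.

\begin{dff}[\cite{Eps21,Eps19}]
Consider $\log\sum_q\m(q)T_q(\rho,\sigma)$, where $T_q$ is the limit computed by $q$.
\begin{enumerate}
\item It is $\I(\rho:\sigma)$ when $q$ ranges over programs that upper compute a product test.
\item It is $\Il(\rho:\sigma)$ when $q$ ranges over programs that lower compute a product test.
\item It is $\J(\rho:\sigma)$ when $q$ ranges over programs that lower compute any test.
\end{enumerate}
\end{dff}

The test $I\otimes I$ and the trace bound give $0\lea\I\lea2n$. Suppose that a fixed algorithm produces tests of one of these kinds from strings $z$. Distinct $z$ then give distinct programs, so these tests enter the corresponding sum with weights $\gem\m(z)$.

\section{Partial Measurements}

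\begin{dff}
A partial measurement $N$ is a finite or infinite list of pairs $(x_a,F_a)$ output by a program. Here $x_a$ is a string, $F_a$ is a nonzero elementary positive $d\times d$ matrix, and $\sum_aF_a\preceq I$. We put $N_x=\sum\{F_a:x_a=x\}$ and $N\rho(x)=\Tr N_x\rho$.
\end{dff}

Any program $q$ determines a partial measurement $N^q$, if its output is cut before the first item that violates the definition. Let $M$ list $(x,2^{-\|p\|-1}F)$ for every halting $p$ and every item $(x,F)$ of $N^{U(p)}$. Then $\sum_xM_x\preceq I/2$, and $M$ is universal: $\m(q)N^q_x\preceq2M_x$ for all $q$ and $x$. From now on $(x_a,F_a)$ denotes the list of $M$.

One copy of a state suffices to carry out $M$. Put $R_a=I-\sum_{b\le a}F_b$. When item $a$ appears, apply the instrument with Kraus operators $F_a^{1/2}R_{a-1}^{-1/2}$ (halt and output $x_a$) and $R_a^{1/2}R_{a-1}^{-1/2}$ (continue). The products telescope, so the process halts at item $a$ with probability $\Tr F_a\rho$.

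It will turn out that only the events in which both outcomes are equal matter. Define
\[
\cc(\rho:\sigma)=\log\sum_x\frac{M\rho(x)\,M\sigma(x)}{\m(x)}.
\]
The easy direction follows Lemma 2 of \cite{Eps21}.

\begin{lmm}\label{lmm:easy}
$\cc(\rho:\sigma)\lea\ii(M\rho:M\sigma)\lea\I(\rho:\sigma)$.
\end{lmm}
\begin{proof}
For the first inequality, keep the terms with $x=y$ and use $\ii(x:x)\eqa\K(x)$. For the second, $a\mapsto\Tr F_a\bmu$ is a lower computable semi-measure, so $\Tr F_a\bmu\le c\,\m(a)$. Hence $F_a\otimes F_b/(c^2\m(a)\m(b))$ is a product test, upper computable from $(a,b)$. By \eqref{eq:cons},
\[
2^{\I(\rho:\sigma)}\gem\sum_{a,b}2^{\ii(a:b)}\Tr F_a\rho\,\Tr F_b\sigma
\gem\sum_{a,b}2^{\ii(x_a:x_b)}\Tr F_a\rho\,\Tr F_b\sigma=2^{\ii(M\rho:M\sigma)}.\qedhere
\]
\end{proof}

For the converse we build a measurement out of the factors of the tests. Let $S$ be the sum of the matrices accepted so far. A new matrix is accepted only if it is cheap at the prices $e^S/d$, which keeps $S$ small. To see that every true test is eventually cheap, we need $\bmu$ to dominate all of the price matrices. This would be immediate if they increased, but they need not.

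\begin{lmm}\label{lmm:exp}
Suppose $q$ outputs elementary matrices $0=S_0\preceq S_1\preceq\cdots$ and rationals $0=\tau_0\le\tau_1\le\cdots<1$. Suppose also that $W_t=e^{S_t}/d$ satisfies $\Tr W_{t+1}-\Tr W_t\le\tau_{t+1}-\tau_t$. Then $\m(q)W_t\lem n^2\bmu$ for all $t$.
\end{lmm}
\begin{proof}
Let $V_t=W_t^{1/2}$. For $s\le t$, Golden--Thompson gives $\Tr V_sV_t\ge d^{-1}\Tr e^{(S_s+S_t)/2}\ge\Tr W_s$. Therefore
\begin{equation}\label{eq:holder}
\Tr(V_t-V_s)^2\le\Tr W_t-\Tr W_s\le\tau_t-\tau_s.
\end{equation}

Consider the half-open dyadic intervals $L\subseteq[0,1)$ of length $2^{-j}$, $0\le j\le n$, that contain some $\tau_t$. Let $t(L)$ be the first such $t$. If $j\ge1$ and $L'$ is the parent of $L$, put $D_L=V_{t(L)}-V_{t(L')}$. By \eqref{eq:holder}, $\Tr D_L^2\le2\cdot2^{-j}$. Once $\tau_{t(L)}$ appears, we can compute an elementary $X_L\succeq D_L^2$ with $\Tr X_L\le3\cdot2^{-j}$. The matrix
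\[
\nu=2I/d+\sum_LX_L
\]
is lower computable from $q$ and has trace at most $3n+2$. So $\m(q)\nu\lem n\bmu$.

Fix $t$, and let $L_0\supset\dots\supset L_n$ be the intervals that contain $\tau_t$. Then
\[
V_t=V_0+D_{L_1}+\dots+D_{L_n}+Y,\qquad Y=V_t-V_{t(L_n)}.
\]
Here $V_0^2=I/d$, and $Y^2\preceq I/d$ by \eqref{eq:holder}. By Cauchy--Schwarz, the square of a sum of $n+2$ Hermitian matrices is at most $n+2$ times the sum of their squares. Hence $W_t\preceq(n+2)\nu$.
\end{proof}

\begin{thr}\label{thr:main}
For all states $\rho$ and $\sigma$,
\[
\cc(\rho:\sigma)\lea\ii(M\rho:M\sigma)\lea\I(\rho:\sigma)\lea\cc(\rho:\sigma)+6\log n.
\]
\end{thr}
\begin{proof}
By Lemma \ref{lmm:easy}, only the last inequality remains. We construct a partial measurement $N$ from a parameter $k\ge1$, to be fixed below. Let $\lambda=2^kn^4$.

\emph{Construction.} Whenever a halting computation $U(p)=q$ is found, issue $d$ tickets to $q$, each of weight $2^{-\|p\|}/(2d)$. The tickets of $q$ have total weight $\m(q)/2$. Start with $t=0$, $S_0=0$ and $\tau_0=0$. For the current $t$, let $W_t=e^{S_t}/d\succeq I/d$, and compute an elementary $G_t$ with $W_t\preceq G_t\preceq2W_t$.

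Dovetail over the pairs consisting of a ticket and an output of its owner, visiting each pair infinitely often. Suppose the ticket is unused and has weight $w$, and the output is a nonzero elementary positive product $A\otimes B$. Let $\alpha=\Tr AG_t$ and $\beta=\Tr BG_t$. If $\alpha\beta\le\lambda$, use up the ticket and put
\[
H=\frac w4\left(\frac A\alpha+\frac B\beta\right),\qquad S_{t+1}=S_t+H,\qquad\tau_{t+1}=\tau_t+w.
\]
Then append $(q,H/(2n))$ to $N$, where $q$ is the owner, and increase $t$.

\emph{$N$ is a partial measurement.} We have $\alpha\ge\Tr A/d$ and $\beta\ge\Tr B/d$. So $\Tr H\le wd/2\le1$, and thus $e^H\preceq I+2H$. By Golden--Thompson,
\[
\Tr W_{t+1}\le\Tr W_t+2\Tr W_tH\le\Tr W_t+2\Tr G_tH=\Tr W_t+w.
\]
Since $\tau_t\le1/2$, we get $\Tr e^{S_t}\le2d$. So $S_t\preceq\ln(2d)I\preceq2nI$.

\emph{Every test uses all of its tickets.} Lemma \ref{lmm:exp} applies to the construction, whose program has probability $\gem k^{-2}$. So $G_t\preceq ck^2n^2\bmu$ for all $t$, with $c$ independent of $k$. Fix a constant $k$ with $2c^2k^4\le2^k$. Let $q$ upper compute a nonzero product test $T_q$. Some output $A\otimes B$ of $q$ has $\Tr A\bmu\,\Tr B\bmu\le2$. This output satisfies $\alpha\beta\le\lambda$ at every visit, so no ticket of $q$ stays unused.

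\emph{The estimate.} Every output of such a $q$ is $\succeq T_q$. So the matrix $H$ made from one of its tickets satisfies
\[
\Tr H\rho\,\Tr H\sigma\ge\frac{w^2}{16}\cdot\frac{\Tr A\rho\,\Tr B\sigma}{\alpha\beta}\ge\frac{w^2}{16\lambda}T_q(\rho,\sigma).
\]
Applying Cauchy--Schwarz over the tickets of $q$,
\[
N\rho(q)\,N\sigma(q)\ge\frac1{4n^2}\Big(\sum\sqrt{\Tr H\rho\,\Tr H\sigma}\Big)^2\ge\frac{\m(q)^2}{256\,n^2\lambda}T_q(\rho,\sigma).
\]
Divide by $\m(q)$, sum over $q$, and use $N_q\lem M_q$. This gives $2^{\I(\rho:\sigma)}\lem n^62^{\cc(\rho:\sigma)}$.
\end{proof}

The error term cannot be made $o(\log n)$.

\begin{prp}\label{prp:log}
Some basis state $\ket y$ has $\I(\ket y:I/d)\gea\log n$. On the other hand, $\ii(M\rho:M(I/d))\lea0$ for every state $\rho$.
\end{prp}
\begin{proof}
The second claim holds because $M(I/d)\lem\m$ and $\sum_y2^{\ii(x:y)}\m(y)\lem1$.

For the first, let $P_z$ project onto the basis states with prefix $z$. Start with the empty $z$. Whenever $\Tr P_z\bmu_t>2/n$, discard a child $z'$ of $z$ with $\Tr P_{z'}\bmu_t>1/n$ and move to the other child. The discarded projections are orthogonal, so there are fewer than $n$ moves. For the final $z$, the matrix $\frac n2P_z\otimes I$ is a product test, upper computed by a fixed program. Let $y$ extend $z$.
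\end{proof}

\begin{cor}
For all states, $\I(\rho:\sigma)\lea n+6\log n$. For elementary states with encodings $\langle\rho\rangle$ and $\langle\sigma\rangle$, \ $\I(\rho:\sigma)\lea\ii(\langle\rho\rangle:\langle\sigma\rangle)+6\log n$.
\end{cor}
\begin{proof}
We have $M\rho(x)\le\Tr M_x\lem d\,\m(x)$, so $\cc(\rho:\sigma)\lea n$. For elementary states, $M\rho$ and $M\sigma$ are lower computable from the encodings, and \eqref{eq:cons} applies to each side.
\end{proof}

\begin{cor}\label{cor:lower}
For all states, $\I(\rho:\sigma)-6\log n\lea\Il(\rho:\sigma)\lea\I(\rho:\sigma)+\log n$.
\end{cor}
\begin{proof}
Since $\Tr M_x\bmu\le c2^{-\K(x)}$, the matrix $c^{-2}4^{\K(x)}M_x\otimes M_x$ is a product test, lower computable from $(x,\K(x))$. Summing over $x$ gives $\cc\lea\Il$, and Theorem \ref{thr:main} gives the first inequality.

For the second, tests of trace at most $1$ contribute at most $1\lem2^{\I}$ to $2^{\Il}$. Let $q$ lower compute a product test $T$ of larger trace, and let $\ell=\lceil\log\Tr T\rceil$. Then $1\le\ell\lea2n$, so $\m(\ell)\gem1/n$. Write $\Tr_2T=\sum_iA_i$ and $\Tr_1T=\sum_jB_j$, where the terms are the nonzero increments of the partial traces of the outputs of $q$.

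The numbers $v_{ij}=\Tr A_i\bmu\,\Tr B_j\bmu$ are positive and lower computable from $q$. By \eqref{eq:prod}, they sum to at most $2^\ell$. So $\m(q,i,j)\gem\m(q)v_{ij}/(n2^\ell)$. Each $A_i\otimes B_j/v_{ij}$ is a product test, upper computable from $(q,i,j)$, and
\[
\sum_{i,j}\m(q,i,j)\frac{A_i\otimes B_j}{v_{ij}}\gem\frac{\m(q)\Tr T}{n2^\ell}\,T\succeq\frac{\m(q)}{2n}\,T.
\]
Now sum over $q$.
\end{proof}

\section{Halting Measurements}

Let $E$ be a countable family of positive matrices with sum $\preceq I$. Omitting zero matrices, define
\[
\chi_E(\rho)=d\sum_x\frac{(\Tr E_x\rho)^2}{\Tr E_x}.
\]
This is $\sum_xp(x)^2/u(x)$ for $p=E\rho$ and $u=E(I/d)$, and it is convex in $\rho$. Lemma \ref{lmm:random} in the appendix shows that it is small on random pure states.

\begin{thr}\label{thr:halt}
There is an elementary pure state with $\K(\ket\psi)\eqa n$ and $\I(\ket\psi:\ket\psi)\gea n$, such that every elementary POVM $E$ with $\K(E)\le2^{n/2}$ satisfies the following.
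\begin{enumerate}
\item Relativized to $E$, \ $\ii(E\ket\psi:E\ket\psi)\lea0$.
\item Without relativization to $E$, \ $\ii(E\ket\psi:E\ket\psi)\lea\K(E)$.
\end{enumerate}
\end{thr}
\begin{proof}
Enumerate these POVMs, and let $\mathcal E_t$ be the set found by stage $t$. By Kraft's inequality, $|\mathcal E_t|\le2^{\sqrt d}$. Call a unit vector $\ket\phi$ \emph{fresh} at stage $t$ if
\[
\bra\phi\bmu_t\ket\phi<2/d\qquad\text{and}\qquad\chi_E(\ket\phi)<140\ \text{ for all }E\in\mathcal E_t.
\]
By Markov's inequality and Lemma \ref{lmm:random}, a uniformly random vector fails to be fresh with probability at most $\frac12+2^{\sqrt d}e^{-2\sqrt d}<1$. The conditions are open and elementary unit vectors are dense, so a search finds an elementary fresh vector.

Start with a fresh candidate. At any stage $t$ at which the candidate has $\bra\phi\bmu_t\ket\phi>3/d$, replace it by a fresh one. Each replacement requires $\Tr\bmu_t$ to have grown by more than $1/d$, so there are at most $d$ candidates. Let $\ket\psi$ be the last. Then $\K(\ket\psi)\lea n$. Also $\m(\ket\psi)\lem\bra\psi\bmu\ket\psi\le3/d$, so $\K(\ket\psi)\eqa n$. The matrix $(d/3)^2\ket\psi\bra\psi\otimes\ket\psi\bra\psi$ is a product test of weight $\gem1/d$. Hence $\I(\ket\psi:\ket\psi)\gea n$.

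Fix $E$ and let $p=E\ket\psi$. We claim that $\sum_xp(x)^2/u(x)<140$ for a probability $u$ that is computed from $E$ by one of two fixed algorithms. If $E$ had been found when $\ket\psi$ was chosen, take $u=E(I/d)$. Otherwise $\ket\psi$ is the candidate held at the stage when $E$ is found. In that case $\ket\psi$ is computable from $E$, and we take $u=p$.

By $2ab\le a^2+b^2$ and $\sum_y\m(x,y)\lem\m(x)$,
\[
2^{\ii(p:p)}\eqm\sum_{x,y}\m(x,y)\frac{p(x)}{\m(x)}\frac{p(y)}{\m(y)}\lem\sum_x\frac{p(x)^2}{\m(x)}.
\]
The same holds relativized to $E$. The two claims follow from $\m(x/E)\gem u(x)$ and $\m(x)\gem\m(E)u(x)$.
\end{proof}

Thus each of these POVMs either sees $\ket\psi$ as noise or already contains its description. The second case occurs only if $\K(E)\gea n$. The bound in part 2 is what a device would achieve by ignoring the state and printing $E$. By Theorem \ref{thr:main}, the same state has $\ii(M\ket\psi:M\ket\psi)\gea n-6\log n$, although $M$ has a program of constant length.

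\section{Entangled Tests}

In this section, sums over $q$ range over the programs that lower compute a test. We bound the tail and the second moment of $T_q(\rho,\sigma)$ under the weights $\m(q)$. Let $s_i=i^64^i$.

\begin{lmm}\label{lmm:tail}
There is a constant $i_0$ such that $\sum\{\m(q):T_q(\rho,\sigma)>s_i\}\le2^{-i}$ for all $i\ge i_0$ and all states $\rho$ and $\sigma$.
\end{lmm}
\begin{proof}
Given $i$, repeat the following round. Search for elementary states $\rho',\sigma'$ and a finite set of unmarked programs of total $\m$-weight more than $2^{-i}$, each of which has an output $T$ with $T(\rho',\sigma')>s_i$. If they are found, record the two states and mark the programs.

Fewer than $2^i$ rounds are completed. So each recorded state has algorithmic probability $\gem i^{-2}2^{-i}$, and is therefore $\preceq ci^22^i\bmu$. Every test then has value at most $c^2i^44^i$ on every recorded pair. For $i\ge i_0=c$, it follows that no program that lower computes a test is ever marked.

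Suppose the bound fails for $\rho$ and $\sigma$. Then finitely many programs, with one output each, already witness the failure. By continuity they do so for some elementary $\rho'$ and $\sigma'$. So the search that follows the last completed round would succeed, a contradiction.
\end{proof}

\begin{lmm}\label{lmm:second}
$\sum_q\m(q)T_q(\rho,\sigma)^2\lem nd^22^{\I(\rho:\sigma)}$.
\end{lmm}
\begin{proof}
Let $A=\Tr_2T_q/d$ and $B=\Tr_1T_q/d$. Then $\Tr A\bmu=T_q(\bmu,I/d)\le c$, and likewise for $B$. So $A\otimes B/c^2$ is a product test, lower computable from $q$. Since $\rho,\sigma\preceq I$, the value $T_q(\rho,\sigma)$ is at most both $d\Tr A\rho$ and $d\Tr B\sigma$. The sum is therefore $\lem d^22^{\Il(\rho:\sigma)}$, and Corollary \ref{cor:lower} applies.
\end{proof}

\begin{thr}\label{thr:upper}
For all states $\rho$ and $\sigma$,
\[
\I(\rho:\sigma)-6\log n\lea\J(\rho:\sigma)\lea\frac{2n+\I(\rho:\sigma)}3+6\log n.
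\]
\end{thr}
\begin{proof}
The first inequality follows from $\Il\le\J$ and Corollary \ref{cor:lower}. For the second, let $j=\max\{i_0,\lceil(2n+\I)/3\rceil\}$. Then $j=O(n)$ and $d^22^{\I}\le8^j$. Split the programs according to the position of $T_q(\rho,\sigma)$ among $s_{i_0},\dots,s_j$. Lemmas \ref{lmm:tail} and \ref{lmm:second} give
\[
2^{\J}\le s_{i_0}+\sum_{i_0\le i<j}2^{-i}s_{i+1}+\frac1{s_j}\sum_q\m(q)T_q(\rho,\sigma)^2\lem j^62^j+n2^j\lem n^62^j.\qedhere
\]
\end{proof}

To show that the upper bound is attained, we must keep $\I$ small during an effective construction, and the definition of $\I$ provides no approximation from below to watch. Theorem \ref{thr:main} lets us watch $\chi$ instead.

\begin{thr}\label{thr:tight}
For every integer $0\le k\le n$ there is a pure state with
\[
\I(\ket\psi:\ket{\bar\psi})\lea k+6\log n,\qquad\J(\ket\psi:\ket{\bar\psi})\gea\frac{2n+k}3-\log n.
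\]
\end{thr}
\begin{proof}
Let $R=2^{(2n+k)/3}$ and $r=2^{\lfloor2(n-k)/3\rfloor}\le d/2$. Then
\begin{equation}\label{eq:par}
\frac d{\sqrt r}\le2R,\qquad\frac{d^2}{2^kr^2}\le4R,\qquad\frac{d^2}r\ge R^2.
\end{equation}
Let $\chi_t$ be the function $\chi$ of the matrices $F_a$ that $M$ has listed by stage $t$, and let $\chi_\infty$ be the limit.

\emph{Fresh projections.} Call a projection $P$ of rank $r$ fresh at stage $t$ if
\[
\|P\bmu_tP\|_2<3\sqrt r/d\qquad\text{and}\qquad\chi_t(P/r)<9.
\]
The eigenvectors of $\bmu_t$ with eigenvalue at most $2/d$ span a space of dimension at least $d/2$. Every $P$ with range in this space meets the first condition. For a uniformly random such $P$, convexity and Lemma \ref{lmm:random} bound the mean of $\chi_t(P/r)$ by $8$. So fresh projections exist. The conditions are open and elementary projections are dense, so a search finds an elementary one.

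\emph{Construction.} Start with a fresh $P$, and replace it by a fresh one whenever
\[
\|P\bmu_tP\|_2>4\sqrt r/d\qquad\text{or}\qquad\chi_t(P/r)>9+2^k.
\]
Suppose $P$ was chosen at stage $s$. In the first case, $\Tr(\bmu_t-\bmu_s)\ge\|P(\bmu_t-\bmu_s)P\|_2>\sqrt r/d$. In the second case, note that each $F_a$ adds at most $(d/r^2)\Tr F_a$ to $\chi_t(P/r)$. So the matrices listed since stage $s$ have total trace more than $2^kr^2/d$. We have $\Tr\bmu\le1$ and $\sum_a\Tr F_a\le d$, so by \eqref{eq:par} there are at most $6R$ replacements. The last $P$ is determined by $k$ and its index. It satisfies
\[
\m(P)\gem\frac1{nR},\qquad\|P\bmu P\|_2^2\le\frac{16r}{d^2},\qquad\chi_\infty(P/r)\lem2^k.
\]
By Lemma \ref{lmm:random}, some unit vector $\ket\psi$ in the range of $P$ has $\chi_\infty(\ket\psi)\lem2^k$.

\emph{Product tests.} Transposing the list of $M$ gives a partial measurement, so $M_x^\top\lem M_x$ and $M\ket{\bar\psi}\lem M\ket\psi$. Also $\m(x)\gem\Tr M_x/d$. Applying Cauchy--Schwarz to the items with each label,
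\[
2^{\cc(\ket\psi:\ket{\bar\psi})}\lem d\sum_x\frac{\bra\psi M_x\ket\psi^2}{\Tr M_x}\le\chi_\infty(\ket\psi)\lem2^k.
\]
Theorem \ref{thr:main} gives the bound on $\I$.

\emph{An entangled test.} Let $\ket g=\sum_{x,y}P_{xy}\ket x\ket y$, so that $\bra g(X\otimes Y)\ket g=\Tr PXPY^\top$. Then
\[
\bra g(\bmu\otimes\bmu)\ket g=\Tr P\bmu P\bmu^\top\lem\|P\bmu P\|_2^2\lem r/d^2.
\]
So $T=\frac{d^2}{cr}\ket g\bra g$ is a test, computable from $P$. Since $P\ket\psi=\ket\psi$, we have $T(\ket\psi,\ket{\bar\psi})=d^2/(cr)\ge R^2/c$. Hence $2^{\J(\ket\psi:\ket{\bar\psi})}\gem\m(P)R^2\gem R/n$.
\end{proof}

By Theorem \ref{thr:upper}, both inequalities of Theorem \ref{thr:tight} are equalities up to $O(\log n)$. In particular, the supremum of $\J-\I$ over pairs of $n$ qubit states is $2n/3\pm O(\log n)$.

\appendix
\section{Measurements of Random States}

We use L\'evy's lemma in the following form \cite[Theorem 2.3]{Led01}. An $\ell$-Lipschitz function on the unit sphere of $\mathbb C^d$ exceeds its median by more than $s$ with probability at most $\exp(-(d-1)s^2/\ell^2)$.

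\begin{lmm}\label{lmm:random}
Let $E$ be a countable family of positive matrices with sum $\preceq I$.
\begin{enumerate}
\item If $\ket\psi$ is a uniformly random unit vector in the range of a projection $Q$ of rank $r$, then $\mathbb E\,\chi_E(\ket\psi)\le2\chi_E(Q/r)\le2d^2/r^2$.
\item If $Q=I$, then $\Pr[\chi_E(\ket\psi)\ge140]\le e^{-2\sqrt d}$.
\end{enumerate}
\end{lmm}
\begin{proof}
The mean of $\ket\psi\bra\psi\otimes\ket\psi\bra\psi$ is the normalized projection onto the symmetric square of the range of $Q$. So for positive $X$,
\[
\mathbb E\bra\psi X\ket\psi^2=\frac{(\Tr QX)^2+\|QXQ\|_2^2}{r(r+1)}\le2\left(\frac{\Tr QX}r\right)^2.
\]
This gives the first inequality of part 1. The second follows from $\Tr QE_x\le\Tr E_x$ and $\sum_x\Tr E_x\le d$.

For part 2, the function $f(v)=\big(d\sum_x\|E_x^{1/2}v\|^4/\Tr E_x\big)^{1/4}$ is a seminorm, and $f^4=\chi_E$ on unit vectors. Since $\|E_x^{1/2}v\|^2\le\|v\|^2\Tr E_x$, we have $f(v)^4\le d\|v\|^4$. So $f$ is $d^{1/4}$-Lipschitz. By part 1 and Markov's inequality, its median is at most $\sqrt2$. As $(2+\sqrt2)^4<140$, L\'evy's lemma with $s=2$ bounds the probability by $\exp(-4(d-1)/\sqrt d)\le e^{-2\sqrt d}$.
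\end{proof}

\end{document}
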